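# Safe Explicable Planning from Polynomially Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans explicably must know how a human evaluates its behavior. Safe Explicable Planning (SEP) assumes that the agent is given the human's model, a Markov decision process with its own dynamics, rewards and discount factor. We show that ordinal questions can replace this model. The agent names a state and two safe stationary policies, each of which randomizes in at most one state. The human says which has the larger value in her model.

Suppose there are $n$ states, $k$ actions and a known bound $h$ on the human's effective horizon. An expected number of questions polynomial in $n$, $k$ and $\log(h/\varepsilon)$ ranks all safe deterministic policies, in every state, up to an error $\varepsilon$ in normalized value. Answers may be adversarial when the two values are within $\varepsilon/\mathrm{poly}(n,k,h,\log(1/\varepsilon))$. If answers are exact and the model is rational with known bit length, polynomially many questions determine the exact Pareto set. Computing the ranking takes polynomial time per safe policy.

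Randomization is necessary for the exact result. If only deterministic policies may be compared, finding a single Pareto optimal policy can require $2^{\Omega(n)}$ exact comparisons, even when unsafe policies may be shown.

## Introduction

People who work beside an AI agent form expectations about it, often from an inaccurate picture of the agent and its surroundings. Explicable planning (Zhang et al. 2017) asks the agent to take that picture into account. Hanni, Boateng, and Zhang (2024) added a safety requirement. In their Safe Explicable Planning (SEP) problem, a policy must keep a fraction $\delta$ of the optimal value in every state of the true model. Among these policies, the agent seeks those that are Pareto optimal in the human's model.

Their algorithms take the human's model as input, and they leave learning it to future work. This is harder than learning a reward function. The human's dynamics exist only in her mind, so the agent cannot sample a single transition from them.

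For example, consider a hospital robot and a nurse who prefers that it avoid a ramp. She may believe that the ramp is slippery, dislike the corridor behind it, or be impatient. These explanations predict different preferences elsewhere, and driving over the ramp does not tell them apart. The robot can ask which of two behaviors she would expect. But there may be exponentially many safe behaviors, and it should not demonstrate an unsafe one. How many questions does it need?

We show that polynomially many suffice. We keep two assumptions of SEP: the models share their states and actions, and the human judges a policy by its expected return in her model. Her dynamics, rewards and discount factor are unknown, apart from a bound on her effective horizon. We assume no genericity, no ergodicity, and no formula linking the probability of an answer to a difference in value. Our results are as follows.

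1. Polynomially many comparisons between safe policies rank the whole safe set up to error $\varepsilon$ (Theorem 1). The policies shown randomize in at most one state. The dependence on the horizon and on $1/\varepsilon$ is polylogarithmic, and sufficiently close comparisons may be answered arbitrarily.
2. With exact answers and a bound on the bit length of a rational human model, the same method recovers the exact Pareto set (Theorem 2).
3. With deterministic policies alone, finding even one member of that set can take exponentially many comparisons (Theorem 3).
4. With inverse-polynomial imprecision in the answers, asking from only one start state can also take exponentially many comparisons (Theorem 4).

The method never estimates the human's model. It locates a few policies on scales built from other safe policies. The human's Bellman equations force approximate linear relations among features of these locations, and the relations locate all remaining policies. Like the exact method of Hanni et al., it enumerates the safe set, so its running time can be exponential even though the number of questions is polynomial.

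## RELATED WORK

Learning human expectations has been part of explicable planning from the start. Zhang et al. (2017) learn how people label plans. Gong and Zhang (2020) infer rewards together with biased beliefs about dynamics. Reddy, Dragan, and Levine (2018) infer such beliefs from behavior on tasks with known rewards. Other work studies what behavior can identify about rewards (Skalse et al. 2023) or dynamics (Batra 2026). To our knowledge, no earlier work gives a polynomial query bound for SEP with an unknown human model.

Preference-based reinforcement learning also uses comparisons (Wirth et al. 2017), and Xu et al. (2020) give finite-time guarantees for finding a near-optimal policy. There the learner can interact with the dynamics under which policies are judged. Our learner cannot, and it must rank a constrained set of policies. Constraints matter even with a known model: Gan and Mandal (2026) prove NP-hardness for stationary policies under related constraints on subprocesses.

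The closest query bounds concern linear objectives. Building on Kane et al. (2017), Cohen-Addad et al. (2025) optimize an unknown linear function over any family of subsets of an $n$-element set, using $\widetilde O(n^2)$ comparisons between feasible sets. We borrow their pattern of sampling candidates and discarding those that can be inferred. Their inference needs known feature vectors. For a policy, these would be occupation measures under the human's unknown dynamics. Theorem 3 shows that the direct analogue of their result fails for MDP values, and Theorem 2 shows that one randomized state restores a polynomial bound.

Several of our tools are known. Lemma 1 is the path property behind the policy descent search of Hanni et al. Lemma 2 is a quantitative form of the line theorem of Dadashi et al. (2019). We reprove both. Measuring by indifference is the standard gamble of utility theory, although randomizing inside a stationary policy gives a nonlinear scale of unknown shape. Our model of imprecise answers follows Ajtai et al. (2016). We also use prediction with abstention (Li, Littman, and Walsh 2008), the determinant argument from linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011), and Occam's razor (Blumer et al. 1987).

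## PROBLEM FORMULATION

The agent's model $\mathcal M_R$ and the human's model $\mathcal M_R^H$ are discounted MDPs on the same $n$ states. Each state has the same actions in both models, at most $k$ of them, where $k\ge2$. We write $V_R^\pi$ for values in $\mathcal M_R$ and $V^\pi$ for values in $\mathcal M_R^H$. All policies are stationary, and logarithms have base two.

The agent knows $\mathcal M_R$ and a bound $\delta\in(0,1]$, both rational. Let $\pi^*$ be a deterministic optimal policy of $\mathcal M_R$. A policy $\pi$ is *safe* if
$$V_R^\pi(s)\ge\delta V_R^{\pi^*}(s)\quad\text{for every state }s.$$
As in SEP, we assume that $\pi^*$ is safe, which holds whenever $V_R^{\pi^*}\ge0$. Let $\Pi_\delta$ be the set of safe deterministic policies. The Pareto set $\Pi^*_{\mathcal E}$ consists of those $\pi\in\Pi_\delta$ for which no $\pi'\in\Pi_\delta$ has $V^{\pi'}\ge V^\pi$ and $V^{\pi'}\ne V^\pi$.

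The human's transition function $\mathcal T$, expected rewards $\mathcal R(s,a)$ and discount factor $\gamma$ are unknown. The agent knows an integer $h\ge2$ with $1/(1-\gamma)\le h$. We normalize the rewards to $[0,1-\gamma]$, so that $V^\pi(s)\in[0,1]$. This changes no preference and fixes the unit in which errors are measured.

**Definition 1.** A *query* $\mathrm{Ask}(s,\sigma,\sigma')$ asks whether policy $\sigma$ is better than policy $\sigma'$ from state $s$. A human with *tolerance* $\tau\ge0$ answers yes if $V^\sigma(s)-V^{\sigma'}(s)>\tau$, and no if this difference is at most $-\tau$. Her other answers may be chosen by an adaptive adversary. Answers are *exact* if $\tau=0$.

A *one-coin policy* is deterministic except in at most one state. In that state it chooses between two actions with fixed probabilities, independently at each visit.

**Definition 2.** Scores $x^\pi(s)$, for $\pi\in\Pi_\delta$ and all states $s$, are *$\varepsilon$-faithful* if
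$$V^\pi(s)>V^{\pi'}(s)+\varepsilon\quad\Longrightarrow\quad x^\pi(s)>x^{\pi'}(s).$$

Such scores can stand in for the human's values. A policy with the top score at $s$ is within $\varepsilon$ of the best value in $\Pi_\delta$ at $s$. For every $\pi\in\Pi_\delta$, the Pareto set of the score vectors contains a policy $\pi'$ with $V^{\pi'}\ge V^\pi-\varepsilon$ in all states. The same holds within any subset of $\Pi_\delta$, so a tighter bound or a state aggregation needs no further queries.

## SAFE EXPLICABLE PLANNING FROM COMPARISONS

We first build, for each state, a list of safe policies that serves as a ruler. We then show how to infer a policy's positions on the rulers without asking about it. Finally, we find rulers that are long enough for the whole safe set. Complete proofs are in Appendix A.

The method has one integer parameter $q\ge1$, chosen later. We assume $\tau\le\eta$, where
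$$\eta=2^{-q},\qquad p=\lceil\log h\rceil,\qquad N=2^{p+q},\qquad \xi=(1+\lceil n\log k\rceil)\,\eta .$$

### Measurement via Safe Rulers

An *edge* is a pair $(\sigma,\sigma')$ of deterministic policies that differ in one state. Its point $\sigma_t$, for $t\in[0,1]$, is the one-coin policy that takes the action of $\sigma'$ in that state with probability $t$. Its *grid* consists of the points with $t=0,1/N,\dots,1$.

**Lemma 1.** Any two policies in $\Pi_\delta$ are joined by a walk of at most $2n$ edges within $\Pi_\delta$. The walk can be computed from $\mathcal M_R$ in polynomial time.

**Proof Sketch:** Any policy other than $\pi^*$ can adopt one more action of $\pi^*$ without losing value in any state.

**Lemma 2.** For every edge there is $\omega\in[1/h,h]$ such that
$$V^{\sigma_t}=V^\sigma+g(t)\,(V^{\sigma'}-V^\sigma),\qquad g(t)=\frac{t}{t+\omega(1-t)}.$$
On $[0,1]$ we have $1/h\le g'\le h$. If both ends of the edge are safe, every $\sigma_t$ is safe.

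**Proof Sketch:** Split the return at the first revisit to the randomizing state, in each of the two models.

To *bisect* a list of policies against a target $\pi$ at state $s$, place a lower and an upper index at the ends of the list. While they differ by more than one, ask whether the middle entry is better than $\pi$ from $s$. Move the upper index to the middle on yes, and the lower index on no. Return the final upper index.

For a nonempty set $Y\subseteq\Pi_\delta$, the procedure $\mathrm{Rulers}(Y)$ does the following for each state $s$.

1. Run two balanced knockout tournaments on $Y$ at $s$, one advancing losers and one advancing winners.
2. Compute a walk $\sigma^0,\dots,\sigma^J$ as in Lemma 1, from the overall loser to the overall winner. Start a list with the single entry $\sigma^0$.
3. For $j=1,\dots,J$, ask whether $\sigma^j$ is better than the last entry of the list. If so, bisect the grid of $(\sigma^{j-1},\sigma^j)$ against that entry, and append the grid points from the returned one through $\sigma^j$. We call these points an *arc*.

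The resulting list is the *ruler* of $s$. Its positions are $0,\dots,\bar x_s$. Let $u_s(x)$ be the human's value at $s$ of the entry in position $x$; the agent does not know these numbers. The rulers *$\beta$-cover* a policy $\pi$ if
$$u_s(0)-\beta\le V^\pi(s)\le u_s(\bar x_s)+\beta\quad\text{for every }s.$$
To *measure* $\pi$ is to bisect every ruler against it.

**Lemma 3.** $\mathrm{Rulers}(Y)$ asks $O(n|Y|+n^2\log N)$ queries. All entries are safe one-coin policies, and the first and last entries of each ruler are deterministic. Moreover:

- (a) $|u_s(x+1)-u_s(x)|\le2\eta$.
- (b) $u_s(x)\le u_s(x')+10n\eta$ whenever $x\le x'$.
- (c) The rulers $\xi$-cover every policy in $Y$.
- (d) If they $\beta$-cover $\pi$, with $\beta\ge\eta$, then measuring $\pi$ gives positions $x_s$ with $|u_s(x_s)-V^\pi(s)|\le\beta+2\eta$.

**Proof Sketch:** Each arc is monotone, starts close to the end of the previous arc, and cannot finish much below it.

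### Inference via Calibration

Measuring every safe policy would take too many queries. To generalize from a few measurements, we express the unknown functions $u_s$ in known features.

Cut $[0,1]$ into $2p$ intervals at the points $2^{-i}$ and $1-2^{-i}$, for $1\le i\le p$. Group the points of each arc by the interval that contains their parameter $t$, assigning cut points to the left. The first entry of the ruler forms a group of its own. A ruler then has at most $5pn$ groups.

For a position $x$, let $y\in[-1,1]$ be its parameter after its interval is rescaled to $[-1,1]$, with $y=0$ for the first entry. The feature vector $\phi_s(x)$ has $5pn$ blocks of length $q+1$. The block for the group of $x$ equals $(1,y,\dots,y^q)$, and all other blocks are zero.

**Lemma 4.** For each $s$ there is a vector $w_s$ with entries in $[-1,1]$ such that $|w_s\cdot\phi_s(x)-u_s(x)|\le\eta$ for every position $x$.

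**Proof Sketch:** Each interval is short compared with its distance from the pole of $g$, so Taylor series converge geometrically.

We use vectors $z=(z_0,(z_s)_s)$, consisting of one scalar and one feature-sized part for each state. Let $D$ be their dimension, and define $K$ and $\Gamma$ by
$$D=1+5pn^2(q+1),\qquad K=D\,(4q+2\lceil\log D\rceil+2),\qquad \Gamma=10h\sqrt{nK}.$$
For each state and action we keep a positive definite $D\times D$ matrix $\Lambda_{s,a}$ that records past measurements.

Let $\pi$ be deterministic. A *witness* for $(\pi,s,x)$ is a vector $z\in\mathbb R^D$ such that
$$z_0=1,\qquad z_s=\phi_s(x),\qquad \sum_{s'}z^\top\Lambda_{s',\pi(s')}^{-1}\,z\le n. \tag{1}$$
The parts $z_{s'}$ with $s'\ne s$ need not be features of any position. This freedom makes witnesses easy to find. We call $\pi$ *resolved* if, for every $s$, some position $x$ has a witness for $(\pi,s,x)$.

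> **Algorithm 1: Calibrate$(Y)$**
>
> 1. Set every $\Lambda_{s,a}$ to $\eta^2I$.
> 2. For each $\pi\in Y$ in turn, if $\pi$ is not resolved:
>    - Measure $\pi$, obtaining positions $x_s$. Let $z=(1,(\phi_s(x_s))_s)$.
>    - For every $s$ with $z^\top\Lambda_{s,\pi(s)}^{-1}z>1$, add $zz^\top$ to $\Lambda_{s,\pi(s)}$.

**Lemma 5.** Suppose the rulers $\beta$-cover every policy in $Y$, with $\beta\ge\eta$.

- (a) Calibrate$(Y)$ updates each matrix at most $K$ times and measures at most $nkK$ policies. At the end, every policy in $Y$ is resolved.
- (b) For every deterministic policy $\pi$, a witness for $(\pi,s,x)$ implies $|u_s(x)-V^\pi(s)|\le\Gamma\beta$.
- (c) Given $\pi$ and $s$, one can find the least $x$ that has a witness, or report that none does, in time polynomial in $n,k,p,q$.

**Proof Sketch:** Each update at least doubles a determinant, which gives (a). The human's Bellman equation for $(s,a)$ is a linear functional that nearly vanishes on the vectors stored in $\Lambda_{s,a}$. A witness therefore nearly satisfies all the Bellman equations of $\pi$, and contraction gives (b). Part (c) reduces to polynomial inequalities in one variable.

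### Safe Ruler Search (SRS)

It remains to cover all of $\Pi_\delta$. This appears circular, because the best and worst safe policies are among the things we want to find. However, Lemma 5(b) does not require $\pi$ to be covered. A witness itself certifies that the value of $\pi$ is close to the range of the ruler. We can therefore build rulers from a sample and discard the policies they resolve.

> **Algorithm 2: SRS**
>
> **Input:** $\mathcal M_R$, $\delta$, $h$, $\varepsilon$.
>
> 1. Choose the least $q\ge1$ with $5\Gamma^2\xi\le\varepsilon$.
> 2. Enumerate $\Pi_\delta$ by graph search from $\pi^*$. Set $X=\Pi_\delta$ and $F=\emptyset$.
> 3. While $X\ne\emptyset$:
>    - Let $Y$ be the set of policies seen in $W+1$ independent uniform draws from $X$, where $W=n^2(2+kK)\lceil\log(2n(N+1)+2)\rceil$.
>    - Run Rulers$(Y)$ and Calibrate$(Y)$.
>    - Add both ends of every ruler to $F$. Remove all resolved policies from $X$.
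> 4. Run Rulers$(F)$, then Calibrate$(\Pi_\delta)$.
> 5. Return as $x^\pi(s)$ the least position $x$ that has a witness for $(\pi,s,x)$.

**Theorem 1.** Let $\varepsilon\in(0,1)$ and $\ell=\log(nkh/\varepsilon)$. There is an absolute constant $c_0>0$ such that, for every human model with $1/(1-\gamma)\le h$ and every tolerance
$$\tau\le\frac{c_0\,\varepsilon}{h^2n^4\ell^4},$$
SRS always returns $\varepsilon$-faithful scores. It asks $O(n^6k\ell^5)$ queries in expectation, all between safe one-coin policies. Its expected running time is $|\Pi_\delta|$ times a polynomial in $\ell$ and the input size.

**Proof Sketch:** The set resolved in a round has a description of $W$ bits and contains the whole sample. With probability at least $1/2$, it therefore contains at least half of $X$. Once $X$ is empty, the rulers built from $F$ cover all of $\Pi_\delta$.

The number of queries is only polylogarithmic in $1/\varepsilon$, so we can afford enough precision to determine the order exactly.

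**Theorem 2.** Suppose answers are exact. Suppose also that the numbers $\gamma\mathcal T(s'|s,a)$ and $\mathcal R(s,a)$ have a common denominator of at most $2^L$, for a known integer $L\ge1$. Then an expected $O(n^6k(nL+\log k)^5)$ queries between safe one-coin policies determine the sign of $V^\pi(s)-V^{\pi'}(s)$, including ties, for all $s$ and all $\pi,\pi'\in\Pi_\delta$. In particular, they determine $\Pi^*_{\mathcal E}$.

**Proof Sketch:** Unequal values are separated by a known gap, and exact answers give rulers with a known minimum slope along arcs. Ties can then be recognized from the distance between scores.

## LIMITS OF WEAKER QUERIES

SRS uses two freedoms: it shows policies with a coin, and it chooses the state from which they are judged. We give a hard family of instances for the loss of each. In both families the human's model depends on a secret $t\in\{0,1\}^r$, where $r\ge2$.

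### Domain Descriptions

*1) Three Tracks.* There is a root $o$, and there are states $A_j,B_j,C_j,E_j$ for $1\le j\le r+1$. Thus $n=4r+5$. For $j\le r$, the states $A_j,B_j,C_j$ have actions $0$ and $1$. All other states have one action. A deterministic policy is a triple $(a,b,c)$ of $r$-bit strings. We call it *aligned* if $a=b=c$.

The agent's discount factor and the bound $\delta$ both equal $1/2$. Its model is as follows.

- At $C_j$, for $j\le r$, action $i$ pays $(1+i)/2$ and leads to $o$.
- At $A_j$ and $B_j$, for $j\le r$, action $0$ pays $1$ and leads to $o$. Action $1$ pays $0$ and leads to $C_j$.
- Every other state pays $0$ and leads to $o$.

The optimal value is $1$ in every state with a choice. Action $1$ at $A_j$ or $B_j$ has value $1/2$ if $c_j=1$ and $1/4$ otherwise. Hence a policy is safe exactly when $a_j\le c_j$ and $b_j\le c_j$ for all $j$.

The human's model has parameters $\lambda_j\in(0,1]$, small numbers $\nu,\zeta>0$, and a discount factor $\gamma$. They are fixed in Appendix A and do not depend on $t$. Let $p_j(i)=(1+\lambda_ji)/2$, and let $[\cdot]$ denote an indicator.

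- The root leads to $A_1$, $B_1$, $C_1$ with probabilities $\frac12(\frac13+\nu)$, $\frac12(\frac23-\nu)$, $\frac12$.
- For $j\le r$, action $i$ at $A_j$, $B_j$ or $C_j$ *succeeds* with probability $p_j(i)$. Otherwise it leads to $E_{j+1}$. The state $E_j$ also leads to $E_{j+1}$.
- On success, $A_j$ leads to $A_{j+1}$ with probability $\frac13+2\nu[i=t_j]$, and otherwise to $B_{j+1}$.
- On success, $B_j$ leads to $A_{j+1}$ with probability $\frac13-\nu[i=t_j]$, and otherwise to $B_{j+1}$.
- On success, $C_j$ leads to $C_{j+1}$.
- The states $A_{r+1},B_{r+1},C_{r+1},E_{r+1}$ pay $3$, $0$, $-(1+\zeta)$, $0$ respectively, and lead to $o$. All other rewards are zero.

These rewards are normalized by the map $\mathcal R\mapsto(1-\gamma)(\mathcal R+2)/5$.

*2) Combination Lock.* This is a standard construction; see, for example, Zhuo, Gupta, and Nagarajan (2026). In the human's model, action $t_j$ leads from state $j$ to state $j+1$, for $j\le r$. The other action leads to an absorbing sink. State $r+1$ is absorbing and pays $1-\gamma$ per step, where $\gamma=1-1/(2r)$. Nothing else pays. The agent's rewards all equal $1$, so every policy is safe.

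### Results

**Theorem 3.** The parameters of Three Tracks can be chosen, with $L=O(r^3)$, so that $\Pi^*_{\mathcal E}=\{(t,t,t)\}$ and the following holds. Suppose a randomized algorithm asks at most $Q$ exact queries between deterministic policies, safe or unsafe, from states of its choice. If it returns a Pareto optimal policy with probability at least $1/2$ for every $t$, then $Q\ge2^{r-2}$.

**Proof Sketch:** A term that does not depend on $t$ decides every comparison involving a policy that is not aligned. On aligned policies, the effects of $t$ cancel unless all $r$ bits are correct.

Theorem 2 solves these same instances with polynomially many queries, so one coin saves an exponential factor.

The family also shows that Theorem 2 of Hanni et al., which states that their greedy search returns a Pareto optimal policy, does not hold in general. That search uses the human's model only to compare policies that differ in one state. Two such policies are never both aligned. The search therefore follows the same run for every $t$, and can be correct for at most one $t$. We do not rely on that theorem.

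**Theorem 4.** In Combination Lock, let the tolerance be $\tau>0$. Suppose a randomized algorithm asks at most $Q$ queries, all from state $1$, between arbitrary randomized stationary policies. Suppose that, for every $t$ and all admissible answers, it returns with probability at least $1/2$ a deterministic policy within $1/4$ of the human's optimum at state $1$. Then $Q\ge\tau(2^{r-1}-1)$.

**Proof Sketch:** A single query can force the answer yes for at most $1/\tau$ secrets.

## CONCLUSIONS

When the human evaluates policies in an MDP on the shared states and actions, SEP does not need that MDP as input. Given a horizon bound and sufficiently precise answers, polynomially many comparisons between safe one-coin policies rank the safe set approximately. With exact answers and bounded bit length they give the exact Pareto set, which comparisons of deterministic policies cannot do with polynomially many queries.

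Three questions remain. Our polynomial has high degree, and practical use would require reducing it. SRS enumerates $\Pi_\delta$, and we do not know whether its queries can be chosen in polynomial total time. Finally, Theorem 3 uses exponentially small value gaps and a discount factor exponentially close to one. It leaves open whether deterministic comparisons suffice for approximate rankings at a cost polynomial in $n$, $k$, $h$ and $1/\varepsilon$.

## Appendix A: Proofs

### Proof of Lemma 1

Let $\pi\ne\pi^*$ be in $\Pi_\delta$, and let $\mathcal B$ be the Bellman operator of $\pi^*$ in $\mathcal M_R$. Wherever the two policies agree, $(\mathcal BV_R^\pi)(s)=V_R^\pi(s)$.

Suppose that $(\mathcal BV_R^\pi)(s)<V_R^\pi(s)$ wherever they differ. Iterating the monotone contraction $\mathcal B$ gives $V_R^{\pi^*}\le\mathcal BV_R^\pi$. Then $V_R^{\pi^*}<V_R^\pi$ in some state, contradicting optimality.

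So some state where they differ has $(\mathcal BV_R^\pi)(s)\ge V_R^\pi(s)$. By policy improvement, switching to $\pi^*(s)$ there lowers no value, and so preserves safety. At most $n$ such switches reach $\pi^*$, and each is found by policy evaluation. Joining two of these paths at $\pi^*$ gives the walk. ∎

### Proof of Lemma 2

Let $v$ be the state where the policies differ. Starting from $v$ under $\sigma$, let $\rho_0$ be the expected discounted reward before the first return to $v$. Let $\beta_0\in[0,\gamma]$ be the expected discount at that return, counted as zero if there is no return. Define $\rho_1,\beta_1$ likewise for $\sigma'$. Then
$$V^{\sigma_t}(v)=\frac{(1-t)\rho_0+t\rho_1}{(1-t)(1-\beta_0)+t(1-\beta_1)}.$$
This is the claimed formula at $v$, with $\omega=(1-\beta_0)/(1-\beta_1)\in[1/h,h]$.

Behavior before reaching $v$ does not depend on $t$. The value of every other state is therefore a fixed affine function of $V^{\sigma_t}(v)$, and the formula holds there too. The derivative $g'(t)=\omega/(t+\omega(1-t))^2$ lies between $\omega$ and $1/\omega$.

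The same calculation in $\mathcal M_R$ makes $V_R^{\sigma_t}$ a convex combination of $V_R^\sigma$ and $V_R^{\sigma'}$. This proves safety. ∎

### Proof of Lemma 3

We first analyze bisection. Suppose consecutive values in a list differ by at most $\kappa$. Let the target have value $v$. Suppose the first value is at most $v+\beta$ and the last is at least $v-\beta$, where $\beta\ge\eta\ge\tau$. Every answer preserves these two inequalities for the lower and upper index. The returned value thus lies in $[v-\beta,\,v+\beta+\kappa]$. The list need not be monotone. In particular, (d) follows from (a).

Now fix $s$, and let $v$ be the value of the current last entry during the construction. Before step $j$ we have $V^{\sigma^{j-1}}(s)\le v+\eta$, because $\sigma^{j-1}$ either is that entry or received the answer no against it.

If step $j$ receives yes, then $V^{\sigma^j}(s)\ge v-\eta$. Consecutive grid values differ by at most $h/N\le\eta$, by Lemma 2. The bisection therefore starts the new arc within $2\eta$ of $v$. This proves (a).

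The arc is monotone, starts at a value of at most $v+2\eta$, and ends at a value of at least $v-\eta$. It falls by at most $3\eta$, and the step into it falls by at most $2\eta$. There are at most $2n$ arcs, which proves (b).

Each tournament has depth at most $\lceil n\log k\rceil$. By induction on depth, its result is within $\eta\lceil n\log k\rceil$ of the corresponding extreme value in $Y$. The ruler starts at the loser and ends at most $\eta$ below the winner. This proves (c).

Safety follows from Lemmas 1 and 2. Every arc ends at a deterministic policy. For each state, the tournaments ask fewer than $2|Y|$ queries and the walk asks $O(n\log N)$. ∎

### Proof of Lemma 4

It suffices to treat one group. The claim is immediate for the first entry and for arcs with $\omega=1$.

Otherwise, $g$ has its pole at $t_0=\omega/(\omega-1)$, which is at distance at least $1/h$ from $[0,1]$. Each of our intervals is therefore at least its own length away from $t_0$. On one interval write $t=\mu+\rho y$, with $y\in[-1,1]$. Direct calculation gives
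$$g(t)=g(\mu)+\frac{\alpha y}{1+\kappa y},\qquad \alpha=\rho g'(\mu)>0,\qquad \kappa=\frac{\rho}{\mu-t_0},\qquad|\kappa|\le\tfrac13 .$$
The rise of $g$ across the interval is $2\alpha/(1-\kappa^2)\le1$, so $\alpha\le1/2$. Truncating the series $\alpha\sum_{i\ge1}(-\kappa)^{i-1}y^i$ at degree $q$ leaves an error of at most $3^{-q}\le\eta$.

Substitute the truncated series into Lemma 2. The constant coefficient is $V^{\sigma_\mu}(s)\in[0,1]$, and the others have absolute value at most $1/2$. These coefficients form the block of $w_s$ for this group. ∎

### Proof of Lemma 5

**(a)** An update multiplies $\det\Lambda$ by $1+z^\top\Lambda^{-1}z>2$. Measured vectors have entries in $[-1,1]$. After $j$ updates of one matrix, the trace of $\Lambda/\eta^2$ is thus at most $D(1+j4^q)$. The arithmetic–geometric mean inequality gives
$$2^j\le\det(\Lambda/\eta^2)\le(1+j4^q)^D.$$
Put $y=j/D$. Then
$$y\le2q+\log D+\log(1+y)\le2q+\log D+1+y/2,$$
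so $j\le K$.

When an unresolved policy is measured, its vector $z$ must violate the inequality in (1). Otherwise $z$ would be a witness at every state. Some term of the sum therefore exceeds $1$, and at least one matrix is updated. Hence there are at most $nkK$ measurements.

By the Sherman–Morrison formula, an updated term changes from $y$ to $y/(1+y)$. After the updates all $n$ terms are at most $1$, and $z$ is a witness at every state. Later updates only decrease the quadratic forms in (1), so the policy stays resolved.

**(b)** Define a vector $\theta_{s,a}$, unknown to the algorithm, by
$$\theta_{s,a}\cdot z=w_s\cdot z_s-\mathcal R(s,a)z_0-\gamma\sum_{s'}\mathcal T(s'|s,a)\,w_{s'}\cdot z_{s'}.$$
Its entries lie in $[-1,1]$.

Let $z$ be a vector stored in $\Lambda_{s,a}$. It came from measuring some $\pi'\in Y$ with $\pi'(s)=a$. Lemmas 3(d) and 4 give
$$|w_{s'}\cdot z_{s'}-V^{\pi'}(s')|\le\beta+3\eta\le4\beta\quad\text{for all }s'.$$
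The Bellman equation of $\pi'$ then gives $|\theta_{s,a}\cdot z|\le8\beta$. Consequently,
$$\theta_{s,a}^\top\Lambda_{s,a}\theta_{s,a}\le\eta^2D+64K\beta^2\le65K\beta^2 .$$

Now let $z$ be a witness for $(\pi,s,x)$, and set $v(s')=w_{s'}\cdot z_{s'}$. By Cauchy–Schwarz and (1), for every $s'$,
$$|\theta_{s',\pi(s')}\cdot z|\le\beta\sqrt{65nK}.$$
Since $z_0=1$, the left side is the absolute Bellman residual of $v$ under $\pi$ at $s'$. The Bellman operator is a $\gamma$-contraction on $\mathbb R^n$, so $\|v-V^\pi\|_\infty\le h\beta\sqrt{65nK}$. Finally, $|v(s)-u_s(x)|\le\eta$ by Lemma 4. The total error is at most $\Gamma\beta$.

**(c)** The sum in (1) is a positive definite quadratic form whose coefficients are rationals of polynomial bit length. Minimize it over the coordinates other than $z_0$ and $z_s$ by taking a Schur complement. On each group of positions, substituting $z_0=1$ and $z_s=\phi_s(x)$ gives a rational polynomial in $x$ of degree at most $2q$. Univariate real root isolation finds, in polynomial time, the least integer in the group at which this polynomial is at most $n$, if there is one. ∎

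### Proof of Theorem 1

*Parameters.* We have
$$5\Gamma^2\xi=500h^2nK(1+\lceil n\log k\rceil)\,2^{-q},$$
and $K$ is bounded by a polynomial in $n,p,q$. Hence $q=O(\ell)$, $K=O(n^2\ell^3)$ and $W=O(n^4k\ell^4)$. The minimality of $q$ gives $\eta=\Omega(\varepsilon/(h^2n^4\ell^4))$. A suitable $c_0$ therefore ensures $\tau\le\eta$. Note also that $n\eta\le\xi$ and $\Gamma\ge20$.

*Number of rounds.* The set of resolved policies depends only on the feature maps and the matrices. The feature maps are specified by the starting grid indices of at most $2n^2$ arcs. The matrices are then specified by at most $nkK$ tuples of $n$ positions. All of this fits in $n^2(2+kK)$ fixed slots, each blank or holding an integer in $[0,2n(N+1)]$. Thus the resolved set belongs to a fixed family of at most $2^W$ sets, whatever the human answers.

Condition on $X$ at the start of a round. A set that contains less than half of $X$ contains all $W+1$ draws with probability at most $2^{-W-1}$. By a union bound, with probability at least $1/2$ no such set in the family contains $Y$. The resolved set does contain $Y$, by Lemmas 3(c) and 5(a). So each round removes at least half of $X$ with probability at least $1/2$, and it always removes something. Since $|\Pi_\delta|\le k^n$, the expected number of rounds is $O(n\log k)$.

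*Correctness.* Take $\pi\in\Pi_\delta$ and consider the round in which it was removed. By Lemma 5(b), $V^\pi(s)$ is within $\Gamma\xi$ of a value on that round's ruler for $s$. By Lemma 3(b), that value lies between the values of the ruler's ends, up to $10n\eta$. Both ends belong to $F$, and the final rulers $\xi$-cover every policy in $F$. Since
$$\Gamma\xi+10n\eta+\xi\le2\Gamma\xi,$$
the final rulers $2\Gamma\xi$-cover every policy in $\Pi_\delta$.

Lemma 5 now applies to step 4 with $\beta=2\Gamma\xi$. All scores exist, and on the final rulers
$$|u_s(x^\pi(s))-V^\pi(s)|\le2\Gamma^2\xi\le2\varepsilon/5. \tag{2}$$
If $x^\pi(s)\le x^{\pi'}(s)$, then (2) and Lemma 3(b) give
$$V^\pi(s)-V^{\pi'}(s)\le4\varepsilon/5+10n\eta\le\varepsilon .$$
So the scores are $\varepsilon$-faithful.

*Cost.* A round asks $O(nW+n^2\log N)$ queries for the rulers and $O(n^2kK\log(nN))$ for calibration. Their sum is $O(n^5k\ell^4)$. Each round adds at most $2n$ policies to $F$, and the final calibration obeys the same bound as the earlier ones. The expected total is $O(n^6k\ell^5)$. Every query involves only ruler entries, grid points of safe edges, or members of $\Pi_\delta$.

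By Lemma 1, graph search through safe neighbors enumerates $\Pi_\delta$ in polynomial time per policy. By Lemma 5(c), each round and the final pass also take polynomial time per policy. ∎

### Proof of Theorem 2

Let $Z\le2^L$ be the common denominator. The discount factor is a multiple of $1/Z$, so we may take $h=2^L$.

For a deterministic policy, $Z(I-\gamma\mathcal T_\pi)$ is an integer matrix whose rows have $\ell_1$ norm at most $2Z$. By Cramer's rule and Hadamard's inequality, $V^\pi(s)$ has denominator at most $(2Z)^n$. Unequal values of deterministic policies therefore differ by at least $\Delta=2^{-2n(L+1)}$.

Run SRS with $\varepsilon=\Delta^2/(16h^2)$. Then $\ell=O(nL+\log k)$, which gives the query bound.

With exact answers, an arc is appended only when $V^{\sigma^j}(s)>v\ge V^{\sigma^{j-1}}(s)$, where $v$ is the value of the last entry. The edge thus rises by at least $\Delta$. By Lemma 2, every step inside the arc rises by at least $\Delta/(hN)$. Exact bisection starts the arc above $v$, so the at most $2n$ steps into arcs also rise.

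Let $x=x^\pi(s)$ and $x'=x^{\pi'}(s)$. If $V^\pi(s)=V^{\pi'}(s)$, then (2) gives $(|x-x'|-2n)\Delta/(hN)\le\varepsilon$. Using $\eta N\le2h$ and $2n\eta\le\varepsilon$, we get
$$\eta|x-x'|\le\varepsilon+2h^2\varepsilon/\Delta<\Delta/4 .$$
If the values differ, then (2) and Lemma 3(a) give
$$\eta|x-x'|\ge(\Delta-\varepsilon)/2>\Delta/4 .$$
Comparing $\eta|x-x'|$ with $\Delta/4$ therefore detects ties. In all other cases the scores give the correct order, because $\Delta>\varepsilon$. ∎

### Proof of Theorem 3

We use the rewards before normalization, which give the same comparisons.

*A term that separates policies.* For a policy $(a,b,c)$, let $w_j=(a_j+2b_j)/3$. Define
$$P(w)=\prod_{j=1}^r\frac{1+\lambda_jw_j}{2},\qquad G_0=P(w)-P(c),$$
and regard both as polynomials in $\lambda$. In $2^rG_0$, the coefficient of $\lambda_j$ is $e_j=w_j-c_j$. So $G_0$ is the zero polynomial exactly when the policy is aligned.

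Otherwise, $G_0$ determines the policy. Choose $i$ with $e_i\ne0$. Its sign determines $c_i$. For $j\ne i$, the coefficient of $\lambda_i\lambda_j$ is $c_ie_j+e_ic_j+e_ie_j$, which determines $c_j$. Then $w=c+e$ determines $a$ and $b$.

For each pair of distinct policies, form the difference of their polynomials $G_0$. If both are aligned, use the difference of their polynomials $P(c)$ instead. All these differences are nonzero, and their product has degree at most $r64^r<M$, where $M=2^{7r}$. A nonzero polynomial of degree less than $M$ cannot vanish on all of $\{1/M,2/M,\dots,1\}^r$. Fix $\lambda$ in this grid where the product is nonzero.

Each difference is now a nonzero multiple of $\mu=(6M)^{-r}$. Set
$$\nu=\frac{\mu}{6r+12},\qquad \zeta=\frac{(3\nu)^{r+1}}2,\qquad 1-\gamma=\frac{\zeta\mu}{22(r+2)} .$$
Then $\zeta\le\nu$, and the normalized model has a common denominator of size $2^{O(r^3)}$.

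*One pass through the tracks.* Let $f(s)$ be the expected reward at the first visit to layer $r+1$, starting from $s$. Put
$$m_j=\tfrac13f(A_j)+\tfrac23f(B_j),\qquad d_j=f(A_j)-f(B_j).$$
We have $m_{r+1}=1$, $d_{r+1}=3$ and $|d_j|\le3$. The dynamics give
$$f(A_j)=p_j(a_j)\big(m_{j+1}+2\nu[a_j=t_j]d_{j+1}\big),$$
$$f(B_j)=p_j(b_j)\big(m_{j+1}-\nu[b_j=t_j]d_{j+1}\big).$$
It follows that $|m_j-p_j(w_j)m_{j+1}|\le2\nu$, and hence $|m_1-P(w)|\le2r\nu$. Define
$$G=2f(o)=m_1+\nu d_1-(1+\zeta)P(c).$$
For every policy,
$$|G-G_0|\le(2r+4)\nu=\mu/3. \tag{3}$$
For an aligned policy, the recurrences reduce to $m_j=p_j(c_j)m_{j+1}$ and $d_j=3\nu\,p_j(c_j)[c_j=t_j]\,d_{j+1}$. Therefore
$$G=\zeta P(c)\ \text{ if }c=t,\qquad G=-\zeta P(c)\ \text{ if }c\ne t. \tag{4}$$

By (3), $G_0$ determines the order under $G$ of any pair that is not both aligned. By (4), $-P(c)$ determines the order of aligned policies other than $(t,t,t)$. Neither rule depends on $t$. In all cases, the values of $G$ for distinct policies differ by at least $\zeta\mu$.

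*From one pass to values.* A full cycle takes $r+2$ steps. If $s$ is $i$ steps before the last layer, then
$$V^\pi(s)=\gamma^i\left(f(s)+\frac{\gamma^{r+2}}{1-\gamma^{r+2}}\cdot\frac G2\right).$$
The term $f(s)$ differs by at most $5$ between policies. Since $1-\gamma^{r+2}\le\zeta\mu/22\le1/2$, the second term differs by at least $11/2$ between distinct policies. Thus every state ranks the policies exactly as $G$ does.

A safe policy that is not aligned has $w\le c$ and $w\ne c$. It has $G_0\le-\mu$, and so $G<0$ by (3). Together with (4), this makes $(t,t,t)$ the only safe policy with $G>0$. Hence $\Pi^*_{\mathcal E}=\{(t,t,t)\}$.

*Counting queries.* Fix the algorithm's random bits. Run it for at most $Q$ queries, answering by $G_0$ and breaking ties between aligned policies by $-P(c)$. Its queries and output mention at most $2Q+1$ policies. If $(t,t,t)$ is not among them, the run against secret $t$ is identical and fails.

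For uniformly random $t$, the success probability is therefore at most $(2Q+1)2^{-r}$. For this to reach $1/2$, the integer $Q$ must be at least $2^{r-2}$. ∎

### Proof of Theorem 4

We have $V^\sigma(1)=\gamma^r\prod_j\sigma(t_j|j)$ and $\gamma^r\ge1/2$. The only acceptable output is thus the policy that plays $t$.

Let the human answer yes only when Definition 1 forces her to. This requires $\prod_j\sigma(t_j|j)>\tau$ for the first policy $\sigma$ in the query. These products sum to $1$ over all $t$, so at most $1/\tau$ secrets qualify.

Fix the algorithm's random bits and consider the run in which every answer is no. At most $Q/\tau$ secrets cause a different run, and the output of this run is correct for at most one secret. For uniformly random $t$, the success probability is at most $(Q/\tau+1)2^{-r}$. This gives the bound. ∎
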